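\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\method}[2]{\begin{equation}\label{#1}
\fbox{\begin{minipage}{0.85\textwidth}\setlength{\parskip}{1ex}#2\end{minipage}}
\end{equation}}

\title{\textbf{Hessian-Free Minimization on the Simplex: Nearly Optimal Oracle Complexity for Convex Functions with Lipschitz Hessian}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study composite convex minimization on the $n$-dimensional simplex, with smoothness measured in the $\ell_1$-norm. The Hessian of the smooth part is bounded by $L_1$ on the simplex and is $L_2$-Lipschitz on $\R^n$. We construct a deterministic method that uses only function values and gradients and converges at the rate $\tilde O(k^{-3})$, with polylogarithmic dependence on $n$. Without a Lipschitz Hessian, the best possible order is $k^{-2}$. For any $\alpha>0$, a recursive version of the method reaches accuracy $\epsilon\le L_1$ after $O_\alpha((K\ln^2 n)^{1+\alpha})$ oracle calls, where $K=(L_1/\epsilon)^{1/3}+(L_2/\epsilon)^{2/7}$. The first term of $K$ is needed already for quadratic functions, and the second is the complexity of optimal \emph{second-order} methods. Together with lower bounds and the fast gradient method, this determines the deterministic first-order complexity of the class, in polynomially large dimension, up to a subpolynomial factor. The results concern the number of oracle calls; the cost of auxiliary computations is not estimated.
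\end{abstract}

\section{Introduction}

Lipschitz continuity of the Hessian is the assumption behind the global theory of Newton's method. For convex problems, it yields the rate $O(k^{-2})$ for cubic regularization \cite{NP} and the optimal order $k^{-7/2}$ for accelerated schemes \cite{MS,ASS}. Doikov and Nesterov \cite{DN} pursued two further goals. One was to work in a norm suited to the problem, by means of Bregman distances. The other was to make each step simple enough for gradient-type solvers, so that large problems become accessible (see also \cite{Mis}). Their estimates, however, count Newton steps and not the gradients spent inside these steps. They also depend on the condition number of the scaling function, which for the $\ell_1$-norm grows with the dimension.

This leads to the following question. \emph{In a non-Euclidean norm, how much of the speed of second-order methods is available from gradients alone?} In the Euclidean norm and in high dimension, a Lipschitz Hessian is of no use to a first-order method, since the worst function for such methods is quadratic \cite{Nem}.

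We show that the answer is very different in the most common non-Euclidean setting, the simplex with the $\ell_1$-norm. Here the fast gradient method has the rate $O(L_1\ln n/k^2)$ \cite{Nes05}, which is optimal up to logarithms for functions with Lipschitz gradient \cite{GN}. Suppose that the Hessian is also $L_2$-Lipschitz on $\R^n$. Then, for every fixed integer $p\ge1$, our method finds an $\epsilon$-solution after
\begin{equation}\label{eq-Intro}
\tilde O\Big(\Big(\frac{L_1}{\epsilon}\Big)^{1/3}+\Big(\frac{L_2}{\epsilon}\Big)^{\frac{2p}{7p-1}}\Big)
\end{equation}
evaluations of the function and its gradient. The symbol $\tilde O$ hides a factor polynomial in $\ln n$ and $\ln(2+(L_1+L_2)/\epsilon)$, of degree depending on $p$. The choice $p=1$ gives the rate $\tilde O(k^{-3})$. As $p$ grows, the second exponent tends to $2/7$, the optimal exponent for methods that receive the whole Hessian \cite{CGM}. Thus, up to a subpolynomial factor, the price of having no Hessian is the additive term $(L_1/\epsilon)^{1/3}$. For deterministic methods this term is unavoidable. The upper bounds carry over to $\ell_1$-balls, and to polytopes with $n$ vertices in any norm.

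Let us compare \eqref{eq-Intro} with the closest results. The rate $k^{-3}$ on the $\ell_1$-ball was recently obtained by Ouyang \cite{Ouy} for quadratic functions and, up to logarithms, by Mart\'inez-Rubio, Bullins, Guzm\'an and Molina \cite{MBGM} for general smooth convex functions (see also \cite{Log}). These works gain from a mismatch of norms: smoothness is measured in the \emph{Euclidean} norm, and that constant can be $n$ times larger than $L_1$. Karmarkar, O'Carroll and Sidford \cite{KOS} solve \emph{bilinear} games on the simplex with $\tilde O(\epsilon^{-2/3})$ matrix-vector products, by learning a fixed matrix in the local norms of the entropy. The quasi-Newton method of \cite{JM} is faster than $k^{-2}$ only after a number of iterations comparable with the dimension. The rate $k^{-7/2}$ in the $\ell_1$-norm \cite{CGM} uses full Hessians. To our knowledge, no first-order rate better than $k^{-2}$, with polylogarithmic dependence on $n$, was known for our class.

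Several ingredients of the method come from earlier work. The basic step is that of an accelerated level method \cite{Lan}. It was combined with slowly moving centers of nested convex sets in \cite{MBGM}, and such centers go back to the use of the Steiner point in \cite{BKLLS}. Zhang, Chen, Liu and Zhang \cite{ZCLZ} introduced, for Euclidean methods with lazy Hessians, an extrapolated objective whose Hessian on a level set is controlled by the Hessian at one point. Our averaged objective is a device of the same kind. Learning a matrix in entropic local norms is a key idea of \cite{KOS}, and our learning rule uses the matrix square root of AdaGrad \cite{DHS}.

The main new difficulty is that the Hessian keeps changing while the method learns it. We prove that, in the $\ell_1$-norm, the \emph{trace} of the newly appearing curvature is bounded in terms of the decrease of the objective. A recursion enforces this on many time scales at once. All the curvature met by the method is then dominated by one matrix of small trace plus a small remainder, and gradient differences suffice to adapt to it.

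\vspace{1ex}\noindent
{\bf Contents.}
Section~\ref{sc-Avg} introduces the averaged objective and bounds its Hessian. Section~\ref{sc-Cent} defines the centers of localization sets and estimates their movement. These centers depend on a covariance matrix, which is constructed in Section~\ref{sc-Cov}. The method is described and analyzed in Section~\ref{sc-Proc}, and its complexity is derived in Section~\ref{sc-Comp}. Section~\ref{sc-Low} contains the lower bounds.

\vspace{1ex}\noindent
{\bf Notation.}
Let $n\ge2$, $\Delta=\{x\in\R^n_+:\sum_i x_i=1\}$, and $\nu=\log_2(2n)$. For a vector, $\|x\|$ is the $\ell_1$-norm. For a symmetric matrix, $\|B\|=\max_{i,j}|B_{ij}|$ is the corresponding operator norm. We consider the problem
\begin{equation}\label{prob}
F^*=\min_{x\in\dom\psi}\big[F(x)=f(x)+\psi(x)\big],
\end{equation}
where $\psi$ is a known proper closed convex function with $\dom\psi\subseteq\Delta$. We fix a solution $x^*$. The function $f:\R^n\to\R$ is convex and twice continuously differentiable, and
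\begin{equation}\label{eq-Lip}
\|\nabla^2f(x)\|\le L_1\quad(x\in\Delta),\qquad
\|\nabla^2f(x)-\nabla^2f(y)\|\le L_2\|x-y\|\quad(x,y\in\R^n),
\end{equation}
with known $L_1,L_2>0$. An oracle call returns $f(x)$ and $\nabla f(x)$. Our method calls the oracle only at points of $\Delta$.

The scaling function is the entropy $d(x)=\ln n+\sum_i x_i\ln x_i\in[0,\nu]$. Its Bregman distance $\rho(x,y)=\sum_i y_i\ln(y_i/x_i)$ is jointly convex and satisfies
\begin{equation}\label{eq-Hel}
\rho(x,y)\ge\|\sqrt y-\sqrt x\|_2^2\ge\tfrac14\|y-x\|^2,\qquad x,y\in\Delta,
\end{equation}
where the roots are taken coordinatewise.

For $G\succeq0$, we put $\|x\|_G=\la Gx,x\ra^{1/2}$. Note that $\|G\|=\max_iG_{ii}$ in this case. The Frobenius and trace norms are denoted by $\|\cdot\|_F$ and $\|\cdot\|_{\tr}$. Given $w\in\Delta$, we write $W=\Diag(w)$ and $[B]_w=W^{1/2}BW^{1/2}$. Then
\begin{equation}\label{eq-Scale}
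\tr\,[B]_w\le\|B\|,\qquad \|[B]_w\|_F\le\|B\|,\qquad [B]_w\preceq\|B\|\,I .
\end{equation}
The letters $c$ and $C$ stand for positive absolute constants.

\section{Averaging along rays}\label{sc-Avg}

A nonnegative function cannot have much negative curvature at a point where it is small. In the $\ell_1$-norm, this is true not only for each eigenvalue, but also for their sum.

\begin{lemma}\label{lm-Trace}
Let $h:\R^n\to\R_+$ have an $L$-Lipschitz Hessian, $L>0$. For every $w\in\Delta$ and $\gamma>0$, there is a matrix $P\succeq0$ such that
$$
-[\nabla^2h(0)]_w\preceq\gamma I+P,\qquad \tr P\le\frac{6L^2h(0)}{\gamma^2}.
$$
\end{lemma}
\begin{proof}
Let $P$ be the positive part of $-[\nabla^2h(0)]_w-\gamma I$. We may assume that $P\ne0$. Let $e_1,\dots,e_r$ be orthonormal eigenvectors of $-[\nabla^2h(0)]_w$ for the eigenvalues exceeding $\gamma$, and let $\mu>\gamma$ be the mean of these eigenvalues. Then $\tr P\le r\mu$.

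Put $u_j=W^{1/2}e_j$ and $u=\sum_j\zeta_ju_j$, where the $\zeta_j$ are independent standard normal variables. By the Cauchy--Schwarz inequality, $\|u\|\le\|\zeta\|_2$, and so $\Ex\|u\|\le\sqrt r$. Moreover, \eqref{eq-Scale} gives, for every symmetric $B$,
$$
\sum_j\la Bu_j,u_j\ra=\sum_j\la[B]_we_j,e_j\ra\le\sqrt r\,\|B\|.
$$
Consider $g(t)=\Ex h(\sqrt t\,u)\ge0$. We integrate by parts and apply the last inequality to $B=\nabla^2h(\sqrt t\,u)-\nabla^2h(0)$:
$$
g'(t)=\tfrac12\sum_j\Ex\la\nabla^2h(\sqrt t\,u)u_j,u_j\ra\le-\tfrac12r\mu+\tfrac12rL\sqrt t .
$$
Hence $0\le g(\mu^2/L^2)\le h(0)-r\mu^3/(6L^2)$, and therefore $r\mu\le6L^2h(0)/\gamma^2$.
\end{proof}

We call $\Phi=\varphi+\chi$ \emph{admissible} if $\varphi$ satisfies the assumptions made on $f$, and $\chi$ is closed and convex with $\dom\chi=\dom\psi$. Fix an integer $m\ge2$ and set
$$
\theta_l=\frac{m+l}{2m}\quad(0\le l\le m),\qquad
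\omega_l=2^{-l-1}\quad(0\le l<m),\qquad\omega_m=2^{-m}.
$$
The weights $\omega_l$ sum to one. The \emph{average of $\Phi$ with anchor} $z\in\dom\psi$ is
\begin{equation}\label{def-Avg}
\Phi_z(x)=\sum_{l=0}^m\omega_l\,\Phi\big(z+\theta_l(x-z)\big).
\end{equation}
Its parts $\varphi_z$ and $\chi_z$ are defined by the same formula. Since $\frac12\le\theta_l\le\theta_m=1$, the function $\Phi_z$ is admissible, with the same constants $L_1$ and $L_2$. We have $\Phi_z(z)=\Phi(z)$ and, by convexity,
\begin{equation}\label{eq-Half}
\Phi_z(x)\le\Phi(z)-\tfrac12\big(\Phi(z)-\Phi(x)\big)\qquad\text{whenever }\Phi(x)\le\Phi(z).
\end{equation}
So averaging preserves half of the possible decrease. In return, it gives control of the Hessian on a whole level set.

\begin{lemma}\label{lm-Avg}
Let $\Phi$ be admissible and $\Phi_z(x)\le\Phi(z)$. Denote $z_l=z+\theta_l(x-z)$ and $\delta=\Phi(z)-\min_l\Phi(z_l)\ge0$. For every $w\in\Delta$ and $\gamma>0$, there is $P\succeq0$ such that
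\begin{equation}\label{eq-Avg}
[\nabla^2\varphi_z(x)]_w\preceq2m\,[\nabla^2\varphi(z)]_w+(\gamma+2^{-m}L_1)I+P,\qquad
\tr P\le\frac{300\,m^5L_2^2\,\delta}{\gamma^2}.
\end{equation}
\end{lemma}
\begin{proof}
For $l<m$, we have $z_l=(1-\alpha_l)z_{l+1}+\alpha_lz$ with $\alpha_l=\frac1{m+l+1}\ge\frac1{2m}$. By convexity of $\varphi$, the function
$$
h_l(u)=(1-\alpha_l)\varphi(z_{l+1})+\alpha_l\,\varphi(z+u/\alpha_l)-\varphi(z_l+u)
$$
is nonnegative on $\R^n$. Its Hessian is Lipschitz with constant $(1+\alpha_l^{-2})L_2\le5m^2L_2$.

Let $\Phi_{\min}=\min_l\Phi(z_l)$. The assumption gives $\sum_l\omega_l(\Phi(z_l)-\Phi_{\min})\le\delta$, and all terms of this sum are nonnegative. Using convexity of $\chi$, we get
$$
h_l(0)\le(1-\alpha_l)\Phi(z_{l+1})+\alpha_l\Phi(z)-\Phi(z_l)
\le(1-\alpha_l)\frac{\delta}{\omega_{l+1}}+\alpha_l\delta\le\frac{2\delta}{\omega_l}.
$$
Thus $h(u)=\sum_{l<m}\omega_lh_l(\theta_lu)$ satisfies the conditions of Lemma~\ref{lm-Trace} with $L=5m^2L_2$, and $h(0)\le2m\delta$. Finally,
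$$
\nabla^2\varphi_z(x)=-\nabla^2h(0)+\Big(\sum_{l<m}\frac{\omega_l\theta_l^2}{\alpha_l}\Big)\nabla^2\varphi(z)+2^{-m}\nabla^2\varphi(x).
$$
The sum in parentheses is at most $2m$. It remains to apply Lemma~\ref{lm-Trace} to the first term and \eqref{eq-Scale} to the last one.
\end{proof}

\section{Perturbed Bregman centers}\label{sc-Cent}

The method keeps a localization set $Q$ and moves towards its center. We need this center to change slowly when $Q$ shrinks. Fix an integer $q\ge1$ and put $\lambda=4q$. For a nonempty closed convex set $Q\subseteq\Delta$ and $\xi\in\R^n$, let
$$
V(Q,\xi)=\min_{x\in Q}\big[\lambda d(x)-\la\xi,x\ra\big],
$$
and let $u(Q,\xi)$ be the unique minimizer. Then $\nabla_\xi V=-u$. The Pythagorean inequality for entropic projections \cite{Csi} reads
\begin{equation}\label{eq-Pyth}
\lambda d(x)-\la\xi,x\ra\ge V(Q,\xi)+\lambda\rho(u(Q,\xi),x),\qquad x\in Q.
\end{equation}
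The \emph{center} of $Q$ with covariance $G\succeq0$ is the nonrandom point
\begin{equation}\label{def-Cent}
v(Q,G)=\Ex\,u(Q,\xi)\in Q,\qquad\xi\sim\mathcal N(0,G).
\end{equation}

Consider pairs $(Q_j,G_j)$, $0\le j\le J$, with $Q_0=\Delta$ and $G_0=0$. Each transition $j\ge1$ is either a \emph{cut} ($Q_j\subseteq Q_{j-1}$ and $G_j=G_{j-1}$) or an \emph{update} ($Q_j=Q_{j-1}$ and $G_j\succeq G_{j-1}$). Denote $v_j=v(Q_j,G_j)$ and $s_j=v_j-v_{j-1}$.

\begin{lemma}\label{lm-Cent}
Let $J<2^q$, $Q_J\ne\emptyset$, and $\|G_J\|\le1$. Then
\begin{equation}\label{eq-Move1}
\sum_{j=1}^J\|s_j\|^2\le24\nu .
\end{equation}
Moreover, for arbitrary matrices $\Gamma_j\succeq0$ with $\|\sum_j\Gamma_j\|\le1$, we have
\begin{equation}\label{eq-Move2}
\sum_{j\ \text{is a cut}}\|s_j\|_{G_j+\Gamma_j}\le5\lambda^2\nu .
\end{equation}
\end{lemma}
\begin{proof}
Let $\xi_j\sim\mathcal N(0,G_j)$ have independent increments. Put $u_j=u(Q_j,\xi_j)$ and $V_j=V(Q_j,\xi_j)$. Define
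$$
\bar v_i=\max_jv_{j,i},\qquad A=\sum_i\bar v_i,\qquad
\Omega_j=\Ex V_j+\frac2\lambda\sum_i\bar v_i(G_j)_{ii}.
$$
Since $V_0=0$ and $\Ex V_J\le\lambda\nu$, we have $\Omega_J-\Omega_0\le\lambda\nu+2A/\lambda$.

\emph{Distance between two centers.} Let $j<t$ and $\zeta=\xi_t-\xi_j$. Since $u_t\in Q_j$, inequality \eqref{eq-Pyth} and the Gibbs variational inequality give
$$
\lambda\rho(u_j,u_t)\le V_t-V_j+\la\zeta,u_t\ra,\qquad
\la\zeta,u_t\ra\le\frac\lambda2\rho(u_j,u_t)+\frac\lambda2\ln\sum_iu_{j,i}e^{2\zeta_i/\lambda}.
$$
The vector $\zeta$ is independent of $u_j$, and $\zeta_i$ has variance $\sigma_i=(G_t-G_j)_{ii}\le1$. So the expectation of the logarithm is at most
$$
\sum_iv_{j,i}\big(e^{2\sigma_i/\lambda^2}-1\big)\le\frac4{\lambda^2}\sum_i\bar v_i\sigma_i.
$$
By \eqref{eq-Hel} and joint convexity of $\rho$, we obtain
\begin{equation}\label{eq-Two}
\|\sqrt{v_t}-\sqrt{v_j}\|_2^2\le\Ex\rho(u_j,u_t)\le\frac2\lambda(\Omega_t-\Omega_j).
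\end{equation}
In particular, $\Omega_j$ is nondecreasing.

\emph{Bound for $A$.} We use the dyadic argument of Rademacher and Menshov. Each interval $[0,j]$ is a union of dyadic intervals, at most one of each length $1,2,\dots,2^{q-1}$. Therefore
$$
\sqrt{\bar v_i}\le\sqrt{v_{0,i}}+\sum_{l=0}^{q-1}\Big(\sum_{[j,t]}\big(\sqrt{v_{t,i}}-\sqrt{v_{j,i}}\big)^2\Big)^{1/2},
$$
where the inner sum runs over the dyadic intervals of length $2^l$ contained in $[0,J]$. Taking the Euclidean norm in $i$ and using \eqref{eq-Two}, we get $\sqrt A\le1+q(2\nu+4A/\lambda^2)^{1/2}$. Since $\lambda=4q$, this implies $A\le2+4q^2\nu+A/2$. Consequently,
\begin{equation}\label{eq-Three}
A\le\lambda^2\nu,\qquad\Omega_J-\Omega_0\le3\lambda\nu,\qquad
\sum_j\|\sqrt{v_j}-\sqrt{v_{j-1}}\|_2^2\le6\nu .
\end{equation}
Now \eqref{eq-Move1} follows from \eqref{eq-Hel}.

\emph{Movement measured by $\Gamma_j$.} We have $\|s\|_\Gamma\le\sum_i|s_i|\Gamma_{ii}^{1/2}$ for $\Gamma\succeq0$, and also $|s_{j,i}|\le2\sqrt{\bar v_i}\,|\sqrt{v_{j,i}}-\sqrt{v_{j-1,i}}|$. By the Cauchy--Schwarz inequality and \eqref{eq-Three},
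\begin{equation}\label{eq-Four}
\sum_j\|s_j\|_{\Gamma_j}\le2\sqrt{6\nu}\,\Big(\sum_{i,j}\bar v_i(\Gamma_j)_{ii}\Big)^{1/2}\le2\sqrt{6\nu A}\le5\lambda\nu .
\end{equation}

\emph{Movement measured by $G_j$.} Let $j$ be a cut. Write $\xi=G_j^{1/2}\zeta$ with $\zeta\sim\mathcal N(0,I)$, and put $Y=V(Q_j,\xi)-V(Q_{j-1},\xi)$. Then
$$
0\le Y\le\lambda\nu+2\|\xi\|_\infty,\qquad \Ex Y=\Omega_j-\Omega_{j-1}.
$$
From $\Ex e^{\xi_i^2/4}\le\sqrt2$ we get $\Ex\|\xi\|_\infty^2\le4\nu$, and so $(\Ex Y^2)^{1/2}\le2\lambda\nu$. Gaussian integration by parts gives $G_j^{1/2}s_j=-\Ex[Y\zeta]$. Hence $\|s_j\|_{G_j}=\Ex[YZ]$, where $Z=\la e,\zeta\ra$ for a suitable Euclidean unit vector $e$. Since $\Ex(|Z|-\lambda)_+^2\le e^{-\lambda^2/2}$, we find
$$
\|s_j\|_{G_j}\le\lambda\,\Ex Y+\Ex\big[Y(|Z|-\lambda)_+\big]\le\lambda(\Omega_j-\Omega_{j-1})+2\lambda\nu\,e^{-4q^2}.
$$
The sum over all cuts is at most $3\lambda^2\nu+\lambda\nu$. Adding \eqref{eq-Four} and using $\lambda\ge4$, we arrive at \eqref{eq-Move2}.
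\end{proof}

Note that \eqref{eq-Move2} bounds a sum of \emph{first} powers. In the seminorm given by the covariance, a typical shift is therefore of order $1/J$, and not $1/\sqrt J$. This is the source of the additional factor $1/k$ in our rate.

\section{Learning the covariance}\label{sc-Cov}

The method will produce vectors $a_1,a_2,\dots$ along which the objective has large curvature. The covariance has to dominate them while its diagonal stays bounded. This is an online factorization problem, and we solve it by combining AdaGrad with multiplicative weights.

For $\Sigma\succeq0$ and a diagonal matrix $W\succ0$, define
$$
\T(W,\Sigma)=\tr\,(W^{1/2}\Sigma W^{1/2})^{1/2},\qquad
W^{-1}\#\Sigma=W^{-1/2}(W^{1/2}\Sigma W^{1/2})^{1/2}W^{-1/2}.
$$
The first expression makes sense for $W\succeq0$ as well. It equals $\tr\,(\Sigma^{1/2}W\Sigma^{1/2})^{1/2}$, so it is nondecreasing in both arguments. The second is the geometric mean of $W^{-1}$ and $\Sigma$. In the positive semidefinite order, it is nondecreasing in $\Sigma$ and nonincreasing in $W$ \cite[Chapter~4]{Bha}.

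\method{met-Cov}{
{\bf Initialization.} Choose $S>0$. Set $\Sigma=G=0$ and $W=\frac1{2n}I$.

{\bf Processing a vector $a$.} Put $g=a/n$, and repeat $n^2$ times:

1). Compute $\Gamma=W^{-1}\#(\Sigma+gg^T)-W^{-1}\#\Sigma\succeq0$.

2). Set $\Sigma:=\Sigma+gg^T$, \ $G:=G+\frac{1}{2S\nu}\Gamma$, \ and $W_{ii}:=\big(1+\frac{\Gamma_{ii}}{2S}\big)W_{ii}$ for all $i$.
}

\begin{lemma}\label{lm-Cov}
Assume that $\T(\Diag(w),\sum_ta_ta_t^T)\le S$ for all $w\in\Delta$. Let $G_t$ be the matrix $G$ after processing $a_1,\dots,a_t$. Then $\|G_t\|\le1$, and there are numbers $\kappa_t\ge0$ such that
\begin{equation}\label{eq-Cov}
a_ta_t^T\preceq\kappa_tG_t,\qquad\sum_t\kappa_t\le4S^2\nu .
\end{equation}
\end{lemma}
\begin{proof}
For one repetition, denote
$$
\beta=\tr(W\Gamma)=\T(W,\Sigma+gg^T)-\T(W,\Sigma).
$$
This repetition increases $\tr W$ by $\beta/(2S)$. Suppose that $\tr W\le1$ before it. Since $W$ never decreases, the sum of all values of $\beta$ up to and including the current one is at most $\T(W,\Sigma+gg^T)\le S$. Hence $\tr W\le\frac12+\frac12$ after the repetition. By induction, $\tr W\le1$ always, and the sum of all $\beta$ is at most $S$.

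Put $X=W^{1/2}\Sigma W^{1/2}$, $\hat g=W^{1/2}g$, and $X_+=X+\hat g\hat g^T$. Then $\|\hat g\|_2=\T(W,aa^T)/n\le S/n$. Operator monotonicity of the square root gives $X_+^{1/2}\preceq X^{1/2}+\|\hat g\|_2I$. Therefore $\Gamma_{ii}\le\|\hat g\|_2/W_{ii}\le2S$. Since $1+t\ge2^t$ on $[0,1]$, at every moment we have
$$
1\ge W_{ii}\ge\frac1{2n}\,2^{\nu G_{ii}}.
$$
Thus $G_{ii}\le1$.

Concavity of $\tr X^{1/2}$, applied on the range of $X_+$, gives $\la X_+^{-1/2}\hat g,\hat g\ra\le2\beta$. Hence $\hat g\hat g^T\preceq2\beta X_+^{1/2}$, that is,
$$
gg^T\preceq2\beta\;W^{-1}\#(\Sigma+gg^T).
$$
The relation $2S\nu G\succeq W^{-1}\#\Sigma$ holds initially. It is preserved by the joint update of $\Sigma$ and $G$, and then by the increase of $W$. So, for each repetition belonging to $a_t$, we have $gg^T\preceq4S\nu\beta\,G_t$. Summing these $n^2$ inequalities, we get \eqref{eq-Cov}.
\end{proof}

\section{The minimization process}\label{sc-Proc}

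One \emph{run} of the method has three parameters: the depth $p\ge1$, the branching number $b\ge2$, and the desired decrease $\eta>0$. We assume that $N=b^p\ge4$ and set
\begin{equation}\label{def-Par}
m=\lceil\log_2N\rceil,\qquad q=3m,\qquad\lambda=12m,\qquad S^2=\frac{\eta N^4}{6400\,\lambda^4\nu^3}.
\end{equation}
At the start of a run, we put $Q=\Delta$ and initialize \eqref{met-Cov}. The set $Q$ and the state of \eqref{met-Cov} are shared by all the procedures below.

Let $\Phi=\varphi+\chi$ be admissible and $z\in\dom\psi$. The elementary operation is as follows.

\method{met-Trial}{
{\bf Trial with step size $\tau\in(0,1]$.}

1). Set $v=v(Q,G)$ and $y=z+\tau(v-z)$.

2). Set $Q:=\{x\in Q:\ \varphi(y)+\la\nabla\varphi(y),x-y\ra+\chi(x)\le\Phi(z)-\eta\}$.

3). Set $v^+=v(Q,G)$ and $y^+=z+\tau(v^+-z)$.

4). The trial \emph{succeeds} if $\Phi(y^+)\le\Phi(z)-\frac12\tau\eta$, and \emph{fails} otherwise.
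}

A failure reveals a direction of large curvature.

\begin{lemma}\label{lm-Fail}
For a failed trial, put $s=v^+-v$ and $H=\int_0^1\nabla^2\varphi(y+t(y^+-y))\,dt$. Then the vector
\begin{equation}\label{def-A}
a=\frac{\nabla\varphi(y^+)-\nabla\varphi(y)}{\la\nabla\varphi(y^+)-\nabla\varphi(y),y^+-y\ra^{1/2}}
\end{equation}
is well defined, $aa^T\preceq H$, and $\la a,s\ra^2>\eta/(2\tau)$.
\end{lemma}
\begin{proof}
Let $\ell\le\Phi$ be the convex model used in Step 2 of \eqref{met-Trial}. Since $v^+$ lies in the new set $Q$, we have $\ell(y^+)\le(1-\tau)\ell(z)+\tau\ell(v^+)\le\Phi(z)-\tau\eta$. Thus
$$
\tfrac12\tau\eta<\Phi(y^+)-\ell(y^+)\le\la\nabla\varphi(y^+)-\nabla\varphi(y),y^+-y\ra=\tau^2\|s\|_H^2 .
$$
Hence $a=Hs/\|s\|_H$, and both inequalities follow.
\end{proof}

Lemma~\ref{lm-Avg} controls the Hessian only at points with a small value of the objective. We therefore use bisection to bring a failed trial close to such a point.

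\method{met-Step}{
{\bf Step $\mathcal D_0(\Phi,z)$.}

1). Make a trial with $\tau=4/N$. If it succeeds, return $y^+$.

2). Otherwise, set $z'=z$, $\tau_-=0$, $\tau_+=4/N$. Repeat $m$ times: make a trial with $\tau=\frac12(\tau_-+\tau_+)$; if it succeeds, set $\tau_-:=\tau$ and $z':=y^+$; if it fails, set $\tau_+:=\tau$.

3). Form the vector \eqref{def-A} for the last failed trial, and process it by \eqref{met-Cov}. Return $z'$.
}

The steps are organized recursively, with one averaging at each level.

\method{met-Rec}{
{\bf Recursive descent $\mathcal D_j(\Phi,z)$, $j\ge1$.}

1). Set $x_0=z$. For $i=1,\dots,b$, compute $x_i=\mathcal D_{j-1}(\Phi_z,x_{i-1})$.

2). Among the points $z+\theta_l(x_i-z)$, $1\le i\le b$, $0\le l\le m$, return one with the least value of $\Phi$.
}

A run is the call $\mathcal D_p(F,z)$. It contains $N$ steps. We add two safeguards. If $Q$ becomes empty, the current step and all later steps return their input points. If processing a vector would make $\|G\|>1$, the matrix $G$ keeps its previous value for the rest of the run.

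For a call $\mathcal C=\mathcal D_j(\Phi,z)$ with output $z'$, define its \emph{progress} by $\delta(\mathcal C)=\Phi(z)-\Phi(z')$. The progress of a step is nonnegative. For $j\ge1$, we have $\Phi(z')\le\Phi_z(x_b)$, since a minimum does not exceed an average. Therefore
\begin{equation}\label{eq-Child}
\delta(\mathcal C)\ge\Phi_z(x_0)-\Phi_z(x_b)=\sum_{\mathcal C'\text{ is a child of }\mathcal C}\delta(\mathcal C').
\end{equation}
In particular, no call increases its objective.

\begin{theorem}\label{th-Run}
Let $M=2^{34}(2m)^pm^6\nu^4$, and assume that
\begin{equation}\label{eq-Eta}
\eta\ge\frac{ML_1}{N^3}+\frac{M^{3/2}\sqrt b\,L_2}{N^{7/2}}.
\end{equation}
If $\bar z\in\dom\psi$ and $F(\bar z)-F^*\ge3\cdot2^p\eta$, then the run $\mathcal D_p(F,\bar z)$ decreases $F$ by at least $\eta$. Any run makes at most $3N(m+1)^{p+1}$ oracle calls.
\end{theorem}
\begin{proof}
Evaluating any of the averaged functions, with its gradient, takes at most $(m+1)^p$ oracle calls. A step needs at most $2(m+1)+1$ such evaluations. There are at most $2N/b$ calls \eqref{met-Rec}, and each spends at most $b(m+1)^p$ oracle calls on choosing its output. The total is at most $(2m+5)N(m+1)^p\le3N(m+1)^{p+1}$.

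Suppose now that the progress of the run is less than $\eta$. By \eqref{eq-Child},
\begin{equation}\label{eq-Level}
\text{for each $j$, the total progress of all calls $\mathcal D_j$ is less than $\eta$.}
\end{equation}
We derive a contradiction in four stages.

\emph{1. The solution is never cut off.} We claim that every call $\mathcal D_j(\Phi,z)$ satisfies
$$
\Phi(z)-\Phi(x^*)\ge(3\cdot2^j-2)\eta .
$$
This is true for $j=p$. If it holds for a call with $j\ge1$, then by \eqref{eq-Level} and \eqref{eq-Half} its children satisfy
$$
\Phi_z(x_{i-1})-\Phi_z(x^*)\ge-\eta+\tfrac12\big(\Phi(z)-\Phi(x^*)\big)\ge(3\cdot2^{j-1}-2)\eta .
$$
For $j=0$ we get $\Phi(x^*)\le\Phi(z)-\eta$. Hence $x^*\in Q$ throughout the run.

The pair $(Q,G)$ undergoes at most $N(m+2)<2^q$ cuts and updates, and the safeguard ensures $\|G\|\le1$. Thus Lemma~\ref{lm-Cent} applies.

\emph{2. One matrix dominates the Hessians.} Fix $w\in\Delta$ and $\gamma>0$. In each call $\mathcal C$ of the form \eqref{met-Rec}, all points $x_0,\dots,x_b$ satisfy $\Phi_z(x_i)\le\Phi(z)$. Apply Lemma~\ref{lm-Avg} to each of them. For $x_0$ we have $\delta=0$. For the other $b$ points, the rule for the output gives $\delta\le\delta(\mathcal C)$. Let $\bar P$ be the sum of the resulting matrices $P$ over the whole run. By \eqref{eq-Level} and $p\le m$,
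$$
\tr\bar P\le300\,m^6\,bL_2^2\,\eta/\gamma^2 .
$$
Consider a step whose objective has smooth part $\varphi$ and whose output is $z'$. The point $z'$ is one of the points $x_i$ of the parent call. The anchor of the parent is one of the points $x_i$ of its own parent, and so on up to the root. Using \eqref{eq-Avg} $p$ times, we obtain
\begin{equation}\label{eq-Dom}
[\nabla^2\varphi(z')]_w\preceq B+(2m)^p\Big(\gamma+\frac{L_1}N\Big)I,\qquad
B=(2m)^p\big([\nabla^2f(\bar z)]_w+\bar P\big).
\end{equation}
The matrix $B\succeq0$ is the same for all steps.

\emph{3. The assumption of Lemma~\ref{lm-Cov} holds.} Let $\mathcal F$ be the set of steps whose first trial fails. For $t\in\mathcal F$, let $a_t$, $s_t$, $H_t$ be the objects of Lemma~\ref{lm-Fail} for the last failed trial of step $t$. Let $\pi_t$ be the sum of $\|v^+-v\|$ over the trials of this step.

Take the final values $\tau_-$ and $\tau_+$ of the bisection. A point of the segment $[y,y^+]$ of the last failed trial has the form $z+\tau_+(\tilde v-z)$, with $\tilde v$ between two consecutive centers of the step. The output is $z'=z+\tau_-(v'-z)$, where $v'$ is a center from the same step (any one, if $\tau_-=0$). The distance between these two points is at most
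$$
2(\tau_+-\tau_-)+\tau_-\|\tilde v-v'\|\le r_t:=\frac4N\big(2^{1-m}+\pi_t\big).
$$
There are at most $N(m+1)$ trials, so \eqref{eq-Move1} gives $\sum_t\pi_t\le7\sqrt{Nm\nu}$. Hence $\sum_tr_t\le36\sqrt{m\nu/N}$.

Put $\hat a_t=W^{1/2}a_t$. By Lemma~\ref{lm-Fail}, \eqref{eq-Lip}, \eqref{eq-Scale} and \eqref{eq-Dom},
$$
\hat a_t\hat a_t^T\preceq[H_t]_w\preceq B+\sigma_tI,\qquad
\sigma_t=(2m)^p\Big(\gamma+\frac{L_1}N\Big)+L_2r_t .
$$
Consequently, $\hat a_t=B^{1/2}e_t+\sqrt{\sigma_t}\,e_t'$ with $\|e_t\|_2\le1$ and $\|e'_t\|_2\le1$. The matrix $\hat A$ with columns $\hat a_t$ therefore satisfies $\|\hat A\|_{\tr}\le\sqrt{N\tr B}+\sum_t\sqrt{\sigma_t}$. This gives
$$
\T\Big(W,\sum_ta_ta_t^T\Big)^2=\|\hat A\|_{\tr}^2\le2N\Big(\tr B+\sum_t\sigma_t\Big).
$$
Choose $\gamma=7m^2(bL_2^2\eta/N)^{1/3}$. Then
$$
\tr B+\sum_t\sigma_t\le(2m)^p\Big(2L_1+14m^2\big(bL_2^2\eta N^2\big)^{1/3}\Big)+36\sqrt{m\nu}\,\frac{L_2}{\sqrt N}.
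$$
By \eqref{eq-Eta}, each of the numbers $L_1$, $(bL_2^2\eta N^2)^{1/3}$ and $L_2/\sqrt N$ is at most $\eta N^3/M$. Thus
$$
\T\Big(W,\sum_ta_ta_t^T\Big)^2\le\frac{104\,(2m)^pm^2\nu\,\eta N^4}{M}=\frac{104\,\eta N^4}{2^{34}m^4\nu^3}\le S^2 .
$$
Since $w\in\Delta$ was arbitrary, Lemma~\ref{lm-Cov} applies to the vectors $a_t$, $t\in\mathcal F$. In particular, the second safeguard is never used.

\emph{4. There are too many failures.} Each step outside $\mathcal F$ has progress at least $2\eta/N$. By \eqref{eq-Level}, $|\mathcal F|>N/2$. Let $G_t$ be the covariance after step $t\in\mathcal F$. Lemmas~\ref{lm-Fail} and~\ref{lm-Cov} give
$$
\frac{\eta N}8<\la a_t,s_t\ra^2\le\kappa_t\|s_t\|_{G_t}^2 .
$$
We apply \eqref{eq-Move2} as follows. For the cut that produced $s_t$, take as $\Gamma_j$ the increment of $G$ at the end of step $t$. For all other transitions, take $\Gamma_j=0$. This yields $\sum_t\|s_t\|_{G_t}\le5\lambda^2\nu$. By H\"older's inequality,
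$$
\frac N2\Big(\frac{\eta N}8\Big)^{1/3}<\sum_{t\in\mathcal F}\kappa_t^{1/3}\|s_t\|_{G_t}^{2/3}\le\big(4S^2\nu\big)^{1/3}\big(5\lambda^2\nu\big)^{2/3}.
$$
Taking cubes, we get $\eta N^4<6400\,S^2\lambda^4\nu^3$, which contradicts \eqref{def-Par}.
\end{proof}

\section{Complexity bounds}\label{sc-Comp}

It remains to repeat the runs with decreasing values of $\eta$. For $0<\epsilon\le L_1$ and $p\ge1$, denote
$$
K_p=\Big(\frac{L_1}\epsilon\Big)^{1/3}+\Big(\frac{L_2}\epsilon\Big)^{\frac{2p}{7p-1}},\qquad
K=\Big(\frac{L_1}\epsilon\Big)^{1/3}+\Big(\frac{L_2}\epsilon\Big)^{2/7}.
$$

\method{met-Main}{
\centerline{\bf Hessian-Free Method with Recursive Averaging}

{\bf Initialization.} Choose the least integer $b\ge2$ such that $N=b^p$ satisfies $N\ge2^{p+3}\sqrt M\,K_p$. Take any $\bar x\in\Delta$, and let $z_0$ minimize $\la\nabla f(\bar x),x\ra+\psi(x)$. Set $\epsilon_0=2L_1$.

{\bf Iteration $i\ge0$.} If $\epsilon_i\le\epsilon$, return $z_i$. Otherwise:

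1). Make a new run $z_{i+1}=\mathcal D_p(F,z_i)$ with $\eta=2^{-p-2}\epsilon_i$.

2). Set $\epsilon_{i+1}=\epsilon_i-\eta$.
}

The number $b$ exists because $M$ grows only polylogarithmically with $N$.

\begin{theorem}\label{th-Main}
Let $f$ be convex on $\R^n$ and satisfy \eqref{eq-Lip}. For every integer $p\ge1$ and every $\epsilon\in(0,L_1]$, method \eqref{met-Main} returns a point $z\in\dom\psi$ with $F(z)-F^*\le\epsilon$ after at most
\begin{equation}\label{eq-Main}
\Lambda^{Cp}\,\nu^2\left[\Big(\frac{L_1}\epsilon\Big)^{1/3}+\Big(\frac{L_2}\epsilon\Big)^{\frac{2p}{7p-1}}\right]
\end{equation}
calls of the first-order oracle. Here $\Lambda=p+\log_2(2\nu K_p)$, and $C$ is an absolute constant.
\end{theorem}
\begin{proof}
By convexity, $f(\bar x)+\la\nabla f(\bar x),z_0-\bar x\ra+\psi(z_0)\le F^*$. Hence $F(z_0)-F^*\le\frac12L_1\|z_0-\bar x\|^2\le\epsilon_0$.

We have $N^{7/2}/\sqrt b=N^{(7p-1)/(2p)}$, and this exponent is at least three. By the choice of $b$, each term on the right-hand side of \eqref{eq-Eta} is at most $2^{-p-3}\epsilon$. So \eqref{eq-Eta} holds in every run.

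Assume that $F(z_i)-F^*\le\epsilon_i$. If this residual is at least $\frac34\epsilon_i=3\cdot2^p\eta$, then Theorem~\ref{th-Run} gives $F(z_{i+1})-F^*\le\epsilon_{i+1}$. Otherwise, the same bound holds because $F(z_{i+1})\le F(z_i)$ and $\frac34\epsilon_i\le\epsilon_{i+1}$. Thus the output is an $\epsilon$-solution. The number of runs is at most $\lceil2^{p+2}\ln(2L_1/\epsilon)\rceil\le C2^p\Lambda$.

The value $b=2$ violates the condition in \eqref{met-Main}. So $b\ge3$, and minimality of $b$ gives
$$
N\le2^p(b-1)^p\le2^{2p+3}\sqrt M\,K_p=2^{2p+20}(2m)^{p/2}m^3\nu^2K_p .
$$
Taking logarithms, we get $m\le C(p\sqrt m+\Lambda)$, and hence $m=O(\Lambda^2)$. Each run makes at most $3N(m+1)^{p+1}$ oracle calls. Since $\Lambda\ge2$, the bound \eqref{eq-Main} follows.
\end{proof}

For $p=1$, this is the rate $\tilde O((L_1+L_2)/k^3)$. Deeper recursion brings the second term arbitrarily close to the complexity of second-order methods.

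\begin{corollary}\label{cor-Main}
Under the assumptions of Theorem~\ref{th-Main}, for every $\alpha>0$ an $\epsilon$-solution can be found with at most $C_\alpha(\nu^2K)^{1+\alpha}$ oracle calls, where $C_\alpha$ depends only on $\alpha$.
\end{corollary}
\begin{proof}
Fix $p$ with $\frac1{7p-1}\le\frac\alpha2$. Since $L_1/\epsilon\ge1$, we have $K_p\le K^{7p/(7p-1)}\le K^{1+\alpha/2}$. For this fixed $p$, we also have $\Lambda^{Cp}\le C_\alpha(\nu K)^{\alpha/2}$.
\end{proof}

\begin{remark}\rm
Let $f$ be defined on an arbitrary finite-dimensional normed space, and let $\dom\psi$ lie in the convex hull of $n$ points of norm at most $R$. Suppose that \eqref{eq-Lip} holds in that norm, with this convex hull in place of $\Delta$. Let $U$ be the matrix whose columns are the $n$ points. Then minimization of $F(Ux)$ over $\Delta$ is a problem of the form \eqref{prob}, with constants $L_1R^2$ and $L_2R^3$. This covers the $\ell_1$-ball, whose number of vertices is twice the dimension. For example, in $\ell_1$-constrained logistic regression with features in $[-1,1]$, one can take $L_1=\frac14$ and $L_2=\frac1{10}$. The Euclidean smoothness constant of the same problem can be proportional to the dimension.
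\end{remark}

\begin{remark}\rm
The centers \eqref{def-Cent} are Gaussian averages of solutions to explicit convex problems. They need no oracle calls, and we treat them as computed exactly. We make no claim about the arithmetic cost or the practical efficiency of the method, and the constants have not been optimized.
\end{remark}

\section{Lower bounds}\label{sc-Low}

We now show that neither term of $K$ can be improved, except in the range where the fast gradient method is already better. The arguments are standard \cite{Nem,GN,AH,CGM}. We include them because both conditions \eqref{eq-Lip} have to hold simultaneously.

We use the following theorem of Nemirovski \cite{Nem}. \emph{For every deterministic method making $k$ first-order calls in dimension at least $Ck$, and all $L,R>0$, there is a convex quadratic function with Hessian $\preceq LI$ and with a minimizer of Euclidean norm at most $R$, on which the error of the method is at least $cLR^2/k^2$.}

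\begin{theorem}\label{th-Low}
Let $k\ge2$, $n\ge Ck$, and let $\psi$ be the indicator of $\Delta$. For every deterministic method making $k$ oracle calls, there is a convex function $f$ satisfying \eqref{eq-Lip} for which the output $z\in\Delta$ of the method has
\begin{equation}\label{eq-Low}
F(z)-F^*\ge c\,\max\left\{\frac{L_1}{k^3},\ \min\Big\{\frac{L_1}{k^2\ln k},\ \frac{L_2}{k^{7/2}\ln^2k}\Big\}\right\}.
\end{equation}
The bound given by the inner minimum remains valid if the oracle also returns the Hessian.
\end{theorem}
\begin{proof}
\emph{The first bound.} Let $T=O(k)$ be a dimension allowed by Nemirovski's theorem. The matrix $U=[I,-I,0]\in\R^{T\times n}$ maps $\Delta$ onto the unit $\ell_1$-ball, which contains the Euclidean ball of radius $R=T^{-1/2}$. If $g$ is a convex quadratic function with Hessian $\preceq L_1I$, then $f(x)=g(Ux)$ satisfies \eqref{eq-Lip}. A method for $f$ yields a method for $g$ with the same number of calls. So the error is at least $cL_1/(Tk^2)$ for some $g$.

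\emph{The second bound.} Let $T$ be a power of two with $k<T\le2k$. Put $r=\max\{4,\lceil\ln T\rceil\}$ and $\mu=\frac14T^{-3/2}$. For $y\in\R^T$, define $\Theta(y)$ as the unique root $t$ of the equation
\begin{equation}\label{def-Theta}
\sum_{j=1}^Ts_j^r=1,\qquad s_j=\Big(1+\frac{y_j-t}\mu\Big)_+ .
\end{equation}
The epigraph of $\Theta$ is given by $\sum_js_j^r\le1$, so $\Theta$ is convex. It is three times continuously differentiable by the implicit function theorem. Moreover, $\max_jy_j\le\Theta(y)\le\max_jy_j+\mu$. Coordinates with $y_i<\max_jy_j-\mu$ do not affect $\Theta$ near $y$.

Let us differentiate \eqref{def-Theta} along a direction $h$ with $\|h\|_\infty\le1$. Writing $e_j=h_j-t'$ and $Z=\sum_js_j^{r-1}\ge1$, we get
$$
Zt'=\sum_js_j^{r-1}h_j,\qquad Zt''=\frac{r-1}\mu\sum_js_j^{r-2}e_j^2,
$$
$$
Zt'''=\frac{(r-1)(r-2)}{\mu^2}\sum_js_j^{r-3}e_j^3-\frac{3(r-1)}\mu\,t''\sum_js_j^{r-2}e_j .
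$$
Here $|e_j|\le2$, and H\"older's inequality gives $\sum_js_j^{r-i}\le T^{i/r}\le\exp(i)$ for $i\le3$. Hence $|t''|\le Cr/\mu$ and $|t'''|\le Cr^2/\mu^2$. By polarization, bounds of the same order hold for the corresponding multilinear forms.

Let $\mathsf H$ be a Hadamard matrix of order $T$, and put $U=[\mathsf H,-\mathsf H,0]$. Then $\|Ux\|_\infty\le\|x\|$. Since $\|\mathsf H^{-1}y\|\le\|y\|_2$, the set $U\Delta$ contains the Euclidean unit ball. For a permutation $\pi$ and signs $\sigma_j$, consider
$$
f(x)=\beta\,\Theta(y(x)),\qquad y_j(x)=\sigma_j(Ux)_{\pi(j)}-2\mu j,\qquad
\beta=c\min\Big\{\frac{L_1\mu}r,\frac{L_2\mu^2}{r^2}\Big\}.
$$
For small enough $c$, this function satisfies \eqref{eq-Lip}. There is $x\in\Delta$ with $\sigma_j(Ux)_{\pi(j)}=-T^{-1/2}$ for all $j$. Therefore $F^*\le-\beta T^{-1/2}$.

We choose $\pi$ and $\sigma$ in response to the method, counting its output as query number $k+1$. At query $x_j$, let $\pi(j)$ be an unused index $i$ with the largest $|(Ux_j)_i|$, and let $\sigma_j\in\{\pm1\}$ be the sign of this entry. Whatever the later choices are, $y_i(x_j)\le y_j(x_j)-2\mu$ for all $i>j$. So the function $f$ near $x_j$, with all its derivatives, is determined by the first $j$ choices, and the answers of the oracle are consistent. At the output, $f\ge-2\beta\mu T=-\frac12\beta T^{-1/2}$. Thus the error is at least $\frac12\beta T^{-1/2}$, which gives the inner minimum in \eqref{eq-Low}.
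\end{proof}

\begin{corollary}\label{cor-Tight}
For $0<\epsilon\le L_1$, let $\mathcal N_\epsilon$ be the least number of first-order calls with which a deterministic method solves all problems \eqref{prob}, \eqref{eq-Lip} to accuracy $\epsilon$. Put
$$
K_*=\min\left\{\Big(\frac{L_1}\epsilon\Big)^{1/2},\ \Big(\frac{L_1}\epsilon\Big)^{1/3}+\Big(\frac{L_2}\epsilon\Big)^{2/7}\right\}.
$$
If $K_*\ge C$ and $n\ge CK_*$, then for every $\alpha>0$,
$$
\frac{c\,K_*}{\ln K_*}\le\mathcal N_\epsilon\le C_\alpha\big(K_*\ln^2n\big)^{1+\alpha}.
$$
\end{corollary}
\begin{proof}
For the upper bound, take the better of Corollary~\ref{cor-Main} and the composite fast gradient method with the entropy, which needs $O(\sqrt{\nu L_1/\epsilon})$ calls \cite{Nes05,Tse}. For the lower bound, note that
$$
K_*\le2\max\Big\{(L_1/\epsilon)^{1/3},\ \min\big\{(L_1/\epsilon)^{1/2},(L_2/\epsilon)^{2/7}\big\}\Big\}.
$$
Hence, for a small enough constant $c$, the right-hand side of \eqref{eq-Low} exceeds $\epsilon$ whenever $2\le k\le cK_*/\ln K_*$.
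\end{proof}

We do not know whether the factor $K_*^{\alpha}$ can always be replaced by a power of $\ln K_*$. By Theorem~\ref{th-Main} with $p=1$, it can when $L_2=O(L_1)$.

\begin{thebibliography}{99}\small

\bibitem{AH} N.~Agarwal and E.~Hazan. Lower bounds for higher-order convex optimization. In \emph{COLT}, 2018.

\bibitem{ASS} Y.~Arjevani, O.~Shamir, and R.~Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Math. Program.}, 178, 2019.

\bibitem{Bha} R.~Bhatia. \emph{Positive Definite Matrices}. Princeton University Press, 2007.

\bibitem{BKLLS} S.~Bubeck, B.~Klartag, Y.~T. Lee, Y.~Li, and M.~Sellke. Chasing nested convex bodies nearly optimally. In \emph{SODA}, 2020.

\bibitem{CGM} J.~P. Contreras, C.~Guzm\'an, and D.~Mart\'inez-Rubio. Non-Euclidean high-order smooth convex optimization. arXiv:2411.08987, 2024.

\bibitem{Csi} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.}, 3, 1975.

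\bibitem{DN} N.~Doikov and Yu.~Nesterov. Gradient regularization of Newton method with Bregman distances. arXiv preprint, December 2021.

\bibitem{DHS} J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{J. Mach. Learn. Res.}, 12, 2011.

\bibitem{GN} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31, 2015.

\bibitem{JM} R.~Jiang and A.~Mokhtari. Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization. In \emph{NeurIPS}, 2023.

\bibitem{KOS} I.~Karmarkar, L.~O'Carroll, and A.~Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

\bibitem{Lan} G.~Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. \emph{Math. Program.}, 149, 2015.

\bibitem{Log} T.~Loginov, A.~Gasnikov, Yu.~Dorn, A.~Shestakov, N.~Tupitsa, O.~Osmanov, and D.~Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

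\bibitem{MBGM} D.~Mart\'inez-Rubio, B.~Bullins, C.~Guzm\'an, and M.~Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.

\bibitem{Mis} K.~Mishchenko. Regularized Newton method with global $O(1/k^2)$ convergence. arXiv:2112.02089, 2021.

\bibitem{MS} R.~D.~C. Monteiro and B.~F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optim.}, 23, 2013.

\bibitem{Nem} A.~Nemirovski. Information-based complexity of linear operator equations. \emph{J. Complexity}, 8, 1992.

\bibitem{Nes05} Yu.~Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.}, 103, 2005.

\bibitem{NP} Yu.~Nesterov and B.~Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.}, 108, 2006.

\bibitem{Ouy} Y.~Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314, 2026.

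\bibitem{Tse} P.~Tseng. Approximation accuracy, gradient methods, and error bound for structured convex optimization. \emph{Math. Program.}, 125, 2010.

\bibitem{ZCLZ} X.~Zhang, L.~Chen, C.~Liu, and J.~Zhang. Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222, 2026.

\end{thebibliography}

\end{document}
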